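# Generic finiteness of proper solutions to sparse linear complementarity problems and two-person extensive form games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zero entries in a linear complementarity problem, and unreached information sets in a game, can produce continua of solutions that survive every small change of the remaining data. We show that properness removes this indeterminacy. For any pattern of zeros that leaves a free entry in each row, a generic linear complementarity problem has finitely many proper solutions in the sense of Mohan and Talman. For any finite two-person game tree with perfect recall and generic payoffs, the proper equilibria of the normal form are finite in number up to realization equivalence. They induce finitely many behavior strategies and beliefs, on and off the equilibrium path. When they are distinguished by the limiting relative probabilities of sequences of moves, their number is odd, and a signed count gives the index of each Nash component. With three players, finiteness fails on an open set of games. It is restored, together with oddness, by ranking the mistakes of all players on one scale if no play involves more than two players, and by ranking joint mistakes by total loss in any finite tree with perfect recall.

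**Key words.** Linear complementarity problem, properness, extensive form game, generic finiteness, oddness, fixed point index.

## 1 Introduction

A nondegenerate bimatrix game has a finite and odd number of equilibria (Lemke and Howson [12]), and these can be given signs that add up to one (Shapley [20]). Wilson [22] and Harsanyi [6] proved oddness for generic normal form games with any number of players. Murty [17] obtained finiteness and parity theorems for nondegenerate linear complementarity problems. None of these results applies when degeneracy is built into the model. The main instance is a game in extensive form. For generic payoffs such a game has finitely many equilibrium *outcomes* (Kreps and Wilson [11], see also [4]). Behavior and beliefs off the equilibrium path, however, can fill out continua, even in sequential or perfect equilibria. One would like to know whether a standard refinement makes the whole solution determinate.

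The candidate we study is the *proper equilibrium* of Myerson [18], which induces sequentially rational behavior in the tree (van Damme [21]). Jansen [8] described the set of proper equilibria of a bimatrix game, and their computation in extensive form games is treated in [7] and [23]. We know of no earlier generic finiteness or parity theorem for them in game trees. Mohan and Talman [16] carried properness over to the linear complementarity problem. Such a problem has no players, so their definition ranks all variables on a single scale. A related comparison across players was later introduced by Milgrom and Mollner [15]. The single scale suggests a count of equations and unknowns: the ratio of two variables is free only when their slacks are equal, so each free ratio comes with an equation. The difficulty is that these equations live at different orders of magnitude and may become dependent in the limit.

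In this paper we show that the count is nevertheless correct. In Section 3 we prove that a generic linear complementarity problem with prescribed zeros, but no zero row, has finitely many proper solutions. This is false for the weakly proper solutions of [16]. In Section 4 we attach a sign to each *proper system*, that is, a proper solution together with the limiting ratios of its variables, and show that the signs add up to the degree. Section 5 contains the main result. A two-person game with perfect recall and generic payoffs has a finite and odd number of proper systems, and the index of each Nash component is the sum of the signs of the systems in it. The same holds for the ranking of Mohan and Talman when no play involves more than two players. It holds for every finite tree with perfect recall when joint mistakes are ranked by their total loss. Three-person examples show that the first two statements do not extend to all trees.

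The use of Sard's theorem and semialgebraic sets follows [6], [1] and [4]. Limits of ratios of probabilities, and logarithmic coordinates for them, appear in McLennan [13] and Kohlberg and Reny [9]. Sequences and realization plans are used as in [10].

## 2 Mathematical Preliminaries

The $j$th unit vector of $R^n$ is denoted by $\mathbf 1_j$. For $z>0$ and $a\in Z^n$ we write $z^a=\prod_j z_j^{a_j}$. We also use the coordinates $x_j=-\log z_j$, so that $z^a=\exp(-a\cdot x)$. A function of $z>0$ is regarded as a function of $x$ without change of notation.

The problem $LCP(q,M)$ asks for $z\ge0$ such that $w=q+Mz\ge0$ and $z\cdot w=0$. Following [16], a vector $z>0$ is *$\alpha$-proper* if $w=q+Mz\geq 0$ and
$$w_j>0\Rightarrow z_j\le\alpha,\qquad w_i<w_j\Rightarrow z_j\le\alpha z_i .$$
(The second implication is given in the form used in the proofs of [16]. Its Definition 4.1 has the indices interchanged.) A *proper solution* is a limit of $\alpha$-proper vectors along a sequence $\alpha\to0$. A solution $(\bar w,\bar z)$ is *weakly proper* if $\bar z$ is such a limit of vectors $z>0$ that satisfy $w\ge0$, $\bar z\cdot w=0$, and $z_j\le\alpha z_i$ whenever $\bar w_i<\bar w_j$.

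A property holds for *generic* data if it holds outside a closed semialgebraic set of lower dimension. Projections of semialgebraic sets are semialgebraic, a discrete semialgebraic set is finite, and the closure of a semialgebraic null set has lower dimension. See [2].

We use Sard's theorem in the following form [5]. If $H:R^k\times R^n\to R^l$ is smooth and $\partial H(y,t)/\partial t$ has rank $l$ everywhere, then $0$ is a regular value of $H(\cdot,t)$ for almost all $t$. For $l>k$ this means that $H(\cdot,t)$ has no zero.

We also use the fixed point index [14]. Let $U$ be relatively open in a closed convex subset $X$ of a Euclidean space. Let $\Gamma$ be an upper semicontinuous correspondence from $\bar U$ to $X$ with nonempty compact contractible values, whose fixed points form a compact subset of $U$. Then an integer $\mathrm{ind}(\Gamma,U)$ is defined, with the following properties.

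- It is additive over disjoint open sets that together contain the fixed points, and it is zero if there are none.
- It is invariant under homeomorphic changes of coordinates, and under homotopies whose fixed points stay in a compact subset of $U$.
- If $\bar U$ is compact, it is the same for all such correspondences whose graphs lie sufficiently near that of $\Gamma$.
- If $U=X$ and $\Gamma$ has bounded range, it equals $1$.
- For a function $\gamma$ and $X=R^n$, it is the degree of $x-\gamma(x)$ on $U$ at $0$.

## 3 Finiteness

We work with a class of problems that covers both the linear complementarity problem and game trees.

**Definition 3.1** *A ranked problem consists of a partition of $\{1,\dots,n\}$ into blocks, a finite set $D\subset Z^n$, and functions*
$$w_j(z)=\sum_{a\in A_j}z^a\big(f_{ja}(z)+t_j\,g_{ja}(z)\big),\qquad j=1,\dots,n, \tag{3.1}$$
*where $t\in R^n$ and each $A_j\subset Z^n_+$ is finite and nonempty, such that:*

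*(i) $D=-D$, the set $D$ contains the unit vectors, and each $d\in D$ is supported in one block;*

*(ii) $f_{ja}$ and $g_{ja}$ are rational functions whose denominators do not vanish on $R^n_+$, and $g_{ja}>0$ on $R^n_+$;*

*(iii) if $j$ and $l$ lie in the same block, possibly with $j=l$, then $a-a'\in D$ for all $a\in A_j$ and $a'\in A_l$.*

The set $D$ lists the comparisons to be made. Condition (iii) says that the monomials which determine the sizes of the slacks in a block are themselves compared.

**Definition 3.2** *A vector $z>0$ is $\alpha$-proper if $w(z)\ge0$ and*
$$d\cdot w(z)>0\ \Rightarrow\ z^d\le\alpha\qquad\text{for all } d\in D .$$
*A system is a point $\rho\in[0,\infty]^D$ that is the limit of the ratio vectors $(z^d)_{d\in D}$ along a bounded sequence of positive vectors $z$. It is proper if these vectors can be chosen $\alpha$-proper with $\alpha\to0$.*

The coordinates of $\rho$ at the unit vectors form the limit of the sequence, which we denote by $z(\rho)$. The *type* of $\rho$ is the pair of sets
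$$D_0=\{d\in D\mid 0<\rho_d<\infty\},\qquad D_+=\{d\in D\mid\rho_d=0\}.$$
The remaining elements of $D$ form the set $-D_+$. The unit vectors lie in $D_0\cup D_+$, and there are finitely many types.

Fix a type. Let $T$ be the span of $D_0$, let $k=\dim T$, and let $P$ be the orthogonal projection onto $T$. Along a sequence that defines a system of this type,
$$Px\to y\ \text{ for some } y\in T,\qquad d\cdot x\to\infty\ \text{ for all } d\in D_+ . \tag{3.2}$$
Hence $D_+\cap T=\emptyset$. The system is determined by $y$, and we denote it by $\rho(y)$.

Taking $\xi=x-Px$ for a late term of the sequence, we obtain $\xi\in T^\perp$ with $d\cdot\xi>0$ for all $d\in D_+$. Thus the sign of $d\cdot\xi$ tells to which of the three parts of $D$ a vector $d$ belongs. The points $y+K\xi$ with $K\to\infty$ show that $\rho(y)$ is a system for every $y\in T$.

Next we separate the orders of magnitude of the slacks. Choose $a_j\in A_j$ minimizing $a\cdot\xi$. Two indices $j,l$ belong to the same *level* if they lie in the same block and $a_j\cdot\xi=a_l\cdot\xi$. The levels of a block are ordered by increasing $a_j\cdot\xi$. For each level $\Lambda$ let $a_\Lambda$ be one of the $a_j$ with $j\in\Lambda$. By (iii), $a-a_\Lambda\in D_0\cup D_+$ for $j\in\Lambda$ and $a\in A_j$. Therefore, along any sequence satisfying (3.2), $w_j/z^{a_\Lambda}$ converges to
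$$\lambda_j(y)=\sum_{a\in A_j,\ a-a_\Lambda\in D_0}\exp\big(-(a-a_\Lambda)\cdot y\big)\,(f_{ja}+t_jg_{ja})\big(z(\rho(y))\big).$$
The vector $\lambda$ is smooth in $(y,t)$, and $\partial\lambda/\partial t$ is a diagonal matrix with positive diagonal.

Let $c\in R^n$ be nonzero and supported in one block, and let $\Lambda$ be the first level that meets its support. The *leading part* $\hat c$ is obtained by setting the coordinates of $c$ outside $\Lambda$ equal to zero. Put $p_c(z)=z^{a_\Lambda}$. For every later level $\Lambda'$ of the block we have $a_{\Lambda'}-a_\Lambda\in D_+$. So along any sequence satisfying (3.2),
$$\frac{c\cdot w}{p_c}\ \to\ \hat c\cdot\lambda(y). \tag{3.3}$$

Independent vectors may have dependent leading parts. The next lemma, an elimination argument familiar from the theory of initial forms, shows that no equation need be lost in this way.

**LEMMA 3.1** *There is a basis $c_1,\dots,c_k$ of $T$, each member supported in one block, such that $\hat c_1,\dots,\hat c_k$ are linearly independent. For each $d\in D_+$ there is a vector $c_d\in d+T$, supported in one block, such that $\hat c_1,\dots,\hat c_k,\hat c_d$ are linearly independent.*

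**Proof:** Suppose that $c_1,\dots,c_m$ have independent leading parts, and let $d$ be a vector outside their span that is supported in one block. If $\hat d$ is a linear combination of the $\hat c_i$, then only those $\hat c_i$ that lie in the same level as $\hat d$ occur in it. Subtract the same combination of the $c_i$ from $d$. The result is nonzero, is supported in the same block, and has its leading part in a later level. After finitely many such steps we reach a vector in $d+\mathrm{span}(c_1,\dots,c_m)$ whose leading part is independent of $\hat c_1,\dots,\hat c_m$.

Apply this procedure successively to a basis of $T$ chosen from $D_0$, and then separately to each $d\in D_+$. ■

We fix these choices for every type. They depend only on $D$, the blocks and the sets $A_j$. Define $H:T\to R^k$ and $G_d:T\to R$ by
$$H(y)=\big(\hat c_i\cdot\lambda(y)\big)_{i=1}^k,\qquad G_d(y)=\hat c_d\cdot\lambda(y),\quad d\in D_+ .$$
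Let $H_K(y)$ be the value of $(c_i\cdot w/p_{c_i})_{i=1}^k$ at $x=y+K\xi$. Since (3.3) holds along all sequences satisfying (3.2), $H_K$ converges to $H$ uniformly on compact sets as $K\to\infty$.

**Definition 3.3** *A ranked problem is regular if, for every type and every zero $y$ of $H$, the derivative $H'(y)$ is nonsingular and $G_d(y)\ne0$ for all $d\in D_+$.*

When $k=0$, the single point of $T$ counts as a nonsingular zero.

**THEOREM 3.1** *(i) If all other data are fixed, a ranked problem is regular for almost all $t\in R^n$.*

*(ii) In a regular problem, $\rho(y)$ is proper if and only if $H(y)=0$ and $G_d(y)>0$ for all $d\in D_+$.*

*(iii) A regular problem has finitely many proper systems.*

**Proof:** (i) By Lemma 3.1 and the form of $\partial\lambda/\partial t$, the derivative of $H$ with respect to $t$ has rank $k$, and that of $(H,G_d)$ has rank $k+1$. Since $y$ ranges over a space of dimension $k$, the assertion follows from Sard's theorem, applied to each type and each $d\in D_+$.

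(ii) Let $\rho(y)$ be proper, and consider late terms of a defining sequence of $\alpha$-proper vectors. For $d\in D_0$ both $z^d$ and $z^{-d}$ exceed $\alpha$, so $d\cdot w=0$. Thus $Pw=0$, and (3.3) gives $H(y)=0$. For $d\in D_+$ we have $z^{-d}>\alpha$, so $c_d\cdot w=d\cdot w\ge0$. Hence $G_d(y)\ge0$, and the inequality is strict by regularity.

Conversely, suppose that the conditions hold. Since $y$ is a nonsingular zero of $H$, the maps $H_K$ have zeros $y_K\to y$. At $x=y_K+K\xi$ we have $Pw=0$. For large $K$, (3.3) then gives $d\cdot w=c_d\cdot w>0$ for all $d\in D_+$. It follows that $w\ge0$, and that $d\cdot w>0$ holds only for $d\in D_+$. For these $d$ we have $z^d\to0$. So $\rho(y)$ is proper.

(iii) Choose a basis of $T$ from $D_0$, and use the numbers $\exp(-d\cdot y)$, for $d$ in this basis, as coordinates on $T$. Every element of $D_0$ is a rational combination of the basis. Hence $H$ and the $G_d$ are semialgebraic in these coordinates. The zeros of $H$ are isolated and therefore finite in number. ■

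A *pattern* is a set of positions in the $n\times(n+1)$ array $(q,M)$. A problem has this pattern if all entries in the other positions are zero.

**THEOREM 3.2** *Fix a pattern that contains at least one position in each row. A generic $LCP(q,M)$ with this pattern has finitely many proper solutions.*

**Proof:** Take a single block, and let $D$ consist of all differences of the vectors $0,\mathbf 1_1,\dots,\mathbf 1_n$. Let $A_j$ contain $0$ if the position of $q_j$ is in the pattern, and $\mathbf 1_l$ if that of $m_{jl}$ is. Let $f_{ja}$ be the corresponding entry and put $g_{ja}=1$. For $t=0$ this is a ranked problem whose $\alpha$-proper vectors are those of Section 2. By compactness of $[0,\infty]^D$, every proper solution equals $z(\rho)$ for some proper system $\rho$.

In the coordinates used for Theorem 3.1(iii), $H$ and the $G_d$ are semialgebraic jointly in $y$ and the entries. So the arrays for which the problem is not regular form a semialgebraic set. Changing $t_j$ amounts to adding a constant to the pattern entries in row $j$. By Theorem 3.1(i) and Fubini's theorem, the set is null. The problem is thus generically regular, and Theorem 3.1(iii) applies. ■

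The assumption on the rows cannot be dropped, since every $z\geq0$ is proper for $LCP(0,0)$. The next example shows that weak properness is not enough.

**EXAMPLE 3.1** Let
$$w_1=m_1z_2-m_2z_3,\qquad w_2=m_3z_4,\qquad w_3=m_4z_4,\qquad w_4=q_4,$$
with positive coefficients and $m_3<m_4$. For every $\theta>0$, the vectors $(\theta,m_2\alpha,m_1\alpha,\alpha^3)$ show that $(\theta,0,0,0)$ is weakly proper. At an $\alpha$-proper vector, however, $w_2<w_3$ forces $z_3\le\alpha z_2$. For small $\alpha$ all slacks are then positive, so only $z=0$ can be proper. It is proper, as the vectors $(\alpha^3,\alpha,\alpha^2,\alpha^4)$ show.

## 4 Oddness

In this section we show that each proper system of a regular problem has index $+1$ or $-1$. For $L>0$ and $w\in R^n$ put $\alpha=\exp(-L)$ and
$$C_L(w)=\{x\in R^n\mid d\cdot x\ge L\text{ for all }d\in D\text{ with }d\cdot w>0\}.$$
This set is convex and contains all large multiples of $w$, and the correspondence $C_L$ has a closed graph. For given $L$ only finitely many sets $C_L(w)$ occur, so a sufficiently large cube $B_L$ meets all of them.

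An *$L$-reply* is an upper semicontinuous correspondence $\Gamma$ on $R^n$, with nonempty compact convex values and bounded range, such that $\Gamma(x)\subseteq C_L(w(x))$ for all $x$. An example is $\Gamma(x)=C_L(w(x))\cap B_L$.

For a system $\rho=\rho(y^*)$ and $\delta>0$ define
$$U_\delta(\rho)=\{x\mid \|Px-y^*\|<\delta,\ d\cdot x>1/\delta\text{ for all }d\in D_+\}.$$
The ratio vectors of a sequence converge to $\rho$ if and only if the sequence is eventually in every $U_\delta(\rho)$. In particular, for two different systems these sets are disjoint when $\delta$ is small.

**LEMMA 4.1** *Each proper system $\rho$ of a regular problem has a sign $\mathrm{sgn}(\rho)\in\{-1,+1\}$ with the following property. For every sufficiently small $\delta$ there is an $L_0$ such that, for $L\ge L_0$ and every $L$-reply $\Gamma$, the index $\mathrm{ind}(\Gamma,U_\delta(\rho))$ is defined and equals $\mathrm{sgn}(\rho)$.*

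**Proof:** Let $\rho=\rho(y^*)$ and write $U=U_\delta(\rho)$. Take $\delta$ so small that $y^*$ is the only zero of $H$ within distance $\delta$ of $y^*$, and that $c_d\cdot w>0$ on $\bar U$ for all $d\in D_+$. The latter is possible by (3.3), because $G_d(y^*)>0$. Then
$$x\in\bar U,\ Pw(x)=0\ \Rightarrow\ d\cdot w(x)>0\ \text{ for all }d\in D_+. \tag{4.1}$$
Choose $L_0>1/\delta$ such that $|d\cdot x|<L_0$ for all $x\in\bar U$ and $d\in D_0$, and such that
$$x\in\bar U,\ Pw(x)=0,\ d\cdot x\ge L_0\text{ for all }d\in D_+\ \Rightarrow\ x\in U. \tag{4.2}$$
If (4.2) failed for arbitrarily large $L_0$, then (3.3) would give a zero of $H$ at distance $\delta$ from $y^*$.

Let $\Gamma$ be an $L$-reply with $L\ge L_0$. Take $K$ so large that $d\cdot(K\xi+Px)\ge L$ for all $x\in\bar U$ and $d\in D_+$, and put
$$\gamma(x)=K\xi+Px+Pw(x).$$
Suppose that $x\in\bar U$ satisfies $x=\theta x'+(1-\theta)\gamma(x)$, where $x'\in\Gamma(x)$ and $0\le\theta\le1$. If $d\cdot w(x)>0$ for some $d\in D_0$, then
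$$d\cdot x'\ge L>d\cdot x,\qquad d\cdot\gamma(x)=d\cdot x+d\cdot w(x)>d\cdot x,$$
which is impossible. As $D_0=-D_0$, we obtain $Pw(x)=0$. For $d\in D_+$, (4.1) now gives $d\cdot x'\ge L$, and the choice of $K$ gives $d\cdot\gamma(x)\ge L$. Hence $d\cdot x\ge L$, and $x\in U$ by (4.2).

The set of such $x$ is closed. It is also bounded, since $x'$ and $K\xi+Px$ are bounded. By homotopy invariance, $\mathrm{ind}(\Gamma,U)=\mathrm{ind}(\gamma,U)$.

Write $x=y+\eta$ with $y\in T$ and $\eta\in T^\perp$. The two components of $x-\gamma(x)$ are $-Pw(y+\eta)$ and $\eta-K\xi$. The index is therefore the degree of $y\mapsto-Pw(y+K\xi)$ on the ball $\|y-y^*\|<\delta$ in $T$. Let $S:T\to R^k$ be the isomorphism $Sv=(-c_i\cdot v)_{i=1}^k$. Composing the last map with $S$ and dividing its coordinates by the positive functions $p_{c_i}$ gives $H_K$. Such a division does not affect the degree. Letting $K\to\infty$, we find that the index is the sign of $\det(S^{-1}H'(y^*))$, read as $+1$ if $k=0$. This number does not depend on $\delta$, $L$ or $\Gamma$. ■

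The solutions to $LCP(q,M)$ are the zeros of the coordinatewise minimum $\min(z,q+Mz)$.

**THEOREM 4.1** *Let $LCP(q,M)$ be generic as in Theorem 3.2, and let $O\subset R^n$ be a bounded open set with no solution on its boundary. Then*
$$\sum_{\rho\text{ proper},\ z(\rho)\in O}\mathrm{sgn}(\rho)=\deg\big(\min(z,q+Mz),O,0\big).$$

**Proof:** For $z\in R^n$ put $w=q+Mz$ and $\phi(z)=\max(z-w,0)$, so that $z-\phi(z)=\min(z,w)$. Let $\Phi(z)$ be the set $C_L(w)\cap B_L$, written in $z$-coordinates. Its defining inequalities are linear in these coordinates too, so $\Phi$ has convex values.

Let $1/\alpha$ exceed all coordinates of points in $\bar O$. Suppose that $z\in\bar O$ is a convex combination of $\phi(z)$ and some $z'\in\Phi(z)$. Then $z\ge0$. If $w_j<0$, both $z'_j\ge1/\alpha$ and $\phi_j(z)$ exceed $z_j$. If $w_j>0$ and $z_j>\alpha$, both $z'_j\le\alpha$ and $\phi_j(z)$ are smaller than $z_j$. Neither case can occur, so $0\le\min(z_j,w_j)\le\alpha$ for all $j$. For small $\alpha$ this excludes the boundary of $O$. Hence the degree in the statement equals $\mathrm{ind}(\Phi,O)$.

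The fixed points of $\Phi$ in $O$ are $\alpha$-proper. As $\alpha\to0$, their ratio vectors accumulate only at proper systems $\rho$ with $z(\rho)\in O$. For small $\delta$ the corresponding sets $U_\delta(\rho)$ are disjoint and, in $z$-coordinates, lie in $O$. For large $L$ they contain all these fixed points. In $x$-coordinates $\Phi$ is an $L$-reply, so the result follows from additivity and Lemma 4.1. ■

If $LCP(0,M)$ has only the zero solution, then $M$ is called an $R_0$-matrix. Its solution sets are bounded, and for large $O$ the degree above does not depend on $q$. It is called the degree of $M$. See [3].

**COROLLARY 4.1** *If $LCP(q,M)$ is generic as in Theorem 3.2 and $M$ is an $R_0$-matrix of odd degree, then the number of proper systems is odd.*

## 5 The extensive form case

Fix a finite game tree with perfect recall and positive chance probabilities. The data are the payoffs of the players at the terminal nodes. Let $E_h$ be the set of actions at the information set $h$, these sets being disjoint.

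A pure strategy $s_i$ of player $i$ is identified with the set of actions it takes at those information sets that it does not itself exclude. Keeping duplicate strategies separate would only change $\alpha$ below by a constant factor. A *sequence* $\sigma_i$ is the set of actions of player $i$ on the path to some node. Given a mixed strategy $\mu_i$, let $r_i(\sigma_i)$ be the total probability of the pure strategies that contain $\sigma_i$. The vector $r_i$ is the *realization plan* of $\mu_i$, and strategies with the same plan are *realization equivalent*. If $\sigma$ is the sequence of player $i$ leading to $h$, a completely mixed $\mu_i$ induces the behavior $b(e)=r_i(\sigma\cup\{e\})/r_i(\sigma)$ for $e\in E_h$.

Given a profile $\mu$, the *loss* $\ell(s_i)$ is the payoff of a best reply of player $i$ minus the payoff of $s_i$. For a nonempty set $I$ of players, write
$$\ell(s_I)=\sum_{i\in I}\ell(s_i),\qquad \mu(s_I)=\prod_{i\in I}\mu_i(s_i),\qquad r(\sigma_I)=\prod_{i\in I}r_i(\sigma_i).$$

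**Definition 5.1** *The individual ranking compares the pairs $(I,J)$ with $I=J$ a single player. The common ranking compares all pairs with $|I|=|J|=1$. The joint ranking compares all pairs of nonempty sets of players. A completely mixed profile $\mu$ is $\alpha$-proper for a ranking if, for all compared pairs,*
$$\ell(s_I)>\ell(s'_J)\ \Rightarrow\ \mu(s_I)\le\alpha\,\mu(s'_J).$$
*The ratio vector of $\mu$ consists of the numbers $r(\sigma_I)/r(\sigma'_J)$ for all compared pairs and all sequences. Along sequences of $\alpha$-proper profiles with $\alpha\to0$, a limit of the profiles is a proper equilibrium, and a limit of the ratio vectors, with coordinates in $[0,\infty]$, is a proper system.*

The individual ranking gives Myerson's proper equilibria of the normal form. The common ranking is the one that Mohan and Talman's definition imposes on a bimatrix or polymatrix game, where the slack of a pure strategy is its loss. We say that a ranking *fits* the tree in each of the following cases:

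(a) the ranking is individual and there are two players;

(b) the ranking is common and at most two players move along any play;

(c) the ranking is joint.

By compactness, every proper equilibrium is accompanied by a proper system. The system determines the realization plans and the limiting behavior at every information set. If the ranking fits the tree, it also determines the limiting relative probabilities of the nodes in each information set, that is, the beliefs.

The index of a component of Nash equilibria is the index of the best reply correspondence on a neighborhood that isolates it. We compute it in the space of realization plans. See Pahl [19] for its agreement with the index in the normal form.

**THEOREM 5.1** *Fix a finite tree with perfect recall and a ranking that fits it. For generic payoffs the following assertions hold.*

*(i) The number of proper systems is finite and odd. In particular, there are finitely many proper equilibria up to realization equivalence, and finitely many induced behavior strategies and beliefs.*

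*(ii) Each proper system has a sign $\pm1$. The index of a Nash component is the sum of the signs of the systems whose realization plans lie in it.*

*(iii) Each proper system is a limit along profiles that are $\alpha$-proper for the joint ranking, with $\alpha\to0$.*

*(iv) Each proper system persists under small changes of the payoffs, with the same zero and infinite ratios and with the other ratios varying smoothly.*

**Proof:** Put $\beta=\prod_h|E_h|$.

*Step 1: losses of actions.* For a node $\nu$, let $\pi_i(\nu)$ be the product of the chance probabilities on the path to $\nu$ and the realization probabilities of the other players' sequences on that path. For an action $e$ of player $i$, define recursively
$$V(e)=\sum_{\omega}\pi_i(\omega)u_i(\omega)+\sum_{h'}\max_{e'\in E_{h'}}V(e'). \tag{5.1}$$
Here $u_i$ is his payoff, and the sums run over the terminal nodes $\omega$ and his information sets $h'$ at which $e$ is his most recent action. For $e\in E_h$ put $\ell(e)=\max_{e'\in E_h}V(e')-V(e)$. These numbers are continuous functions of the realization plans.

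Summing (5.1) over $e\in s_i$ shows that the payoff of $s_i$ is a constant minus $\sum_{e\in s_i}\ell(e)$. Some strategy uses only actions of zero loss, so $\ell(s_i)=\sum_{e\in s_i}\ell(e)$. The least loss of an $s_I$ containing $\sigma_I$ is therefore the sum $\ell(\sigma_I)$ of the losses of the actions in $\sigma_I$.

Let $\mu$ be $\alpha$-proper. Comparing each $s_I$ that contains $\sigma_I$ with a cheapest $s'_J$ that contains $\sigma'_J$, we obtain for all compared pairs
$$\ell(\sigma_I)>\ell(\sigma'_J)\ \Rightarrow\ r(\sigma_I)\le\beta\alpha\,r(\sigma'_J). \tag{5.2}$$

*Step 2: reduction to ranked problems.* A *chart* is a choice of one reference action $o_h\in E_h$ at every information set. Its variables are indexed by the remaining actions, with $z_e=b(e)/b(o_h)$ for $e\in E_h\setminus\{o_h\}$. Then $x=-\log z$ identifies the completely mixed behavior profiles with $R^n$. The coordinates $x$ of two charts are related by an invertible linear map.

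Let $V^o$ be defined by (5.1) with each maximum replaced by $V^o(o_{h'})$. Put
$$v_e=V(o_h)-V(e)=\ell(e)-\ell(o_h),\qquad w_e=V^o(o_h)-V^o(e).$$
If the reference actions have zero loss at all later information sets of the player who moves at $h$, then $v_e=w_e$ at $h$. Backward induction over each player's information sets thus gives, for $0\le\theta\le1$,
$$\theta v+(1-\theta)w\ge0\ \Rightarrow\ \ell(o_h)=0\text{ for all }h,\text{ and }v_e=w_e=\ell(e)\text{ for all variables }e. \tag{5.3}$$

Let $a(\sigma_I)$ be the indicator vector of the non-reference actions in $\sigma_I$. Let $D$ consist of the vectors $a(\sigma_I)-a(\sigma'_J)$ for all compared pairs. It contains the unit vectors, since a sequence is compared with its extensions by one action. In case (a) let each player's variables form a block, and otherwise take a single block. We have
$$r(\sigma_I)=z^{a(\sigma_I)}\prod_h\Big(1+\sum_{e\in E_h\setminus\{o_h\}}z_e\Big)^{-1}, \tag{5.4}$$
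where the product runs over the information sets at which $\sigma_I$ has an action.

If $h$ belongs to player $i$ and $e\in E_h\setminus\{o_h\}$, then
$$w_e=\sum_{\nu\in h}\pi_i(\nu)\,\Delta_{\nu e}.$$
Here $\Delta_{\nu e}$ is his expected payoff from $o_h$ minus that from $e$, starting at $\nu$, when he continues with reference actions and the others play $b$. It is polynomial in $b$ and linear in the payoffs.

Now, for each non-reference action $e$, subtract $t_e$ from its owner's payoff on every play through $e$. This adds exactly $t_e$ to $\Delta_{\nu e}$, because charges for earlier actions cancel and later non-reference actions are not used. By (5.4), $w_e$ has the form (3.1) with positive functions $g_{ea}$. The set $A_e$ consists of the exponents of the other players' sequences at the nodes of $h$.

In case (a), all exponents for a block come from sequences of the one opponent. In case (b), each exponent comes from a sequence of a single player. In case (c), all tuples of sequences are compared. So condition (iii) of Definition 3.1 holds in each case, and the chart is a ranked problem. By the argument in the proof of Theorem 3.2, all the finitely many charts are regular for generic payoffs. We fix such payoffs.

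*Step 3: finiteness.* By (5.4), the systems of a chart correspond one to one to those limits of ratio vectors of the game for which every $b(o_h)$ has a positive limit. The two descriptions have the same convergent sequences, and we identify them. Let $\mathcal R$ be the set of limits that are proper systems of at least one chart. It is finite by Theorem 3.1.

Let $\rho$ be a proper system of the game. Choose a chart whose reference actions have positive limiting probability. If $\ell(o_h)>0$, then (5.2), applied to the sequence leading to $h$ and its extension by $o_h$, gives $b(o_h)\le\beta\alpha$. So along a defining sequence eventually $\ell(o_h)=0$ for all $h$. By (5.3), $w_e=\ell(e)\ge0$ and $\ell(\sigma_I)=a(\sigma_I)\cdot w$. Since $z$ is bounded, (5.2) and (5.4) show that $z$ is $\alpha'$-proper in the chart, with $\alpha'$ a constant multiple of $\alpha$. Hence $\rho\in\mathcal R$.

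*Step 4: a global correspondence.* A *selection* $\tau$ chooses one action $\tau_h$ at every information set. Put $b(\tau)=\prod_hb(\tau_h)$ and $\ell(\tau)=\sum_h\ell(\tau_h)$. In a given chart, let $D^*$ consist of all differences $a(\tau)-a(\tau')$. Completing sequences by reference actions shows that $D\subseteq D^*$.

Define $C^*_L$ as in Section 4 with $D^*$ in place of $D$, and let $\alpha=\exp(-L)$. Then $C^*_L(v)$ is the set of completely mixed behavior profiles $b'$ such that
$$\ell(\tau)>\ell(\tau')\ \Rightarrow\ b'(\tau)\le\alpha\,b'(\tau'). \tag{5.5}$$
This description does not depend on the chart. Comparing selections that differ at one information set shows that such a $b'$ satisfies $b'(e)\le\alpha b'(e')$ whenever $e,e'\in E_h$ and $\ell(e)>\ell(e')$.

Choose a compact convex set $B_L$ in $x$-space that meets all the finitely many values of $C^*_L$, in every chart. Put
$$\Gamma_L(x)=C^*_L(v(x))\cap B_L .$$
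The index of $\Gamma_L$ on the whole space is $1$.

Let $b$ be a fixed point of $\Gamma_L$. The profile given by $\mu_i(s_i)=\prod_{e\in s_i}b(e)$ is completely mixed and has the same realization plans as $b$. A most probable action at any information set has zero loss. Completing $s_I$ to a selection $\tau$ by such actions gives
$$\ell(\tau)=\ell(s_I),\qquad \mu(s_I)/\beta\le b(\tau)\le\mu(s_I).$$
By (5.5), $\mu$ is $\beta\alpha$-proper for the joint ranking, and hence for the given ranking. As $L\to\infty$, the ratio vectors of fixed points therefore accumulate only at proper systems of the game, which lie in $\mathcal R$.

*Step 5: the local indices.* Let $\rho\in\mathcal R$. Choose a chart in which it is proper, and let $U=U_\delta(\rho)$ with $\delta$ small. Consider the homotopy
$$x\mapsto C^*_L\big(\theta v(x)+(1-\theta)w(x)\big)\cap B_L,\qquad 0\le\theta\le1.$$
At $\theta=1$ this is $\Gamma_L$. At $\theta=0$ it is an $L$-reply for the chart, because $D\subseteq D^*$.

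For large $L$ all coordinates of points in $\bar U$ exceed $-L$. Since $-\mathbf 1_e\in D^*$ for each variable $e$, every fixed point in $\bar U$ satisfies $\theta v+(1-\theta)w\ge0$. By (5.3), $v=w$ at such a point. The fixed points in $\bar U$ are thus the same for all $\theta$, and Lemma 4.1 gives
$$\mathrm{ind}(\Gamma_L,U_\delta(\rho))=\mathrm{sgn}(\rho)\ne0. \tag{5.6}$$

In particular, $\Gamma_L$ has a fixed point in $U_\delta(\rho)$ for every small $\delta$ and all sufficiently large $L$. By Step 4, $\rho$ is a limit along profiles that are $\beta\alpha$-proper for the joint ranking. So $\mathcal R$ is exactly the set of proper systems of the game, and (iii) holds.

For small $\delta$ the sets $U_\delta(\rho)$, $\rho\in\mathcal R$, are disjoint, and for large $L$ they contain all fixed points of $\Gamma_L$. Additivity and (5.6) give
$$\sum_{\rho\in\mathcal R}\mathrm{sgn}(\rho)=1,$$
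which proves (i). The generic payoffs form an open set, so (iv) follows from Theorem 3.1(ii) and the implicit function theorem.

*Step 6: components.* The map $x\mapsto r(x)$ is a homeomorphism onto the relative interior of the polytope $\Pi$ of profiles of realization plans. Since $v$ is continuous on all of $\Pi$, the formula
$$\Psi_L(r)=\{r(x')\mid x'\in C^*_L(v(r))\cap B_L\}$$
defines an upper semicontinuous correspondence on $\Pi$ with nonempty compact contractible values. Its values lie in the relative interior of $\Pi$, where it is $\Gamma_L$ in other coordinates.

Each element of $\Psi_L(r)$ comes from a behavior profile that gives probability at most $\alpha$ to every action of positive loss. Moving these probabilities to actions of zero loss produces a best reply to $r$. This changes the realization plans by at most a constant times $\alpha$. Hence, for large $L$, the graph of $\Psi_L$ lies in any prescribed neighborhood of the graph of the best reply correspondence.

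Let $O$ be an open neighborhood in $\Pi$ of a Nash component, with no other equilibrium in $\bar O$. For large $L$, the index of the component equals $\mathrm{ind}(\Psi_L,O)$. The realization plans of a proper system form a Nash equilibrium, so they lie either in the component or outside $\bar O$. Assertion (ii) now follows from additivity and (5.6). ■

**COROLLARY 5.1** *Consider a finite two-person tree with perfect recall and generic payoffs. A Nash component of index $m$ carries at least $|m|$ proper systems for the individual ranking, and their number has the parity of $m$. Every proper equilibrium in Myerson's sense is realization equivalent to one that is proper for the common ranking.*

**Proof:** The first assertion follows from Theorem 5.1(ii). For the second, apply Theorem 5.1(iii) to a system that accompanies the equilibrium, and take a convergent subsequence of the resulting profiles. ■

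The next two examples show that finiteness can fail when the ranking does not fit the tree.

**EXAMPLE 5.1** Chance selects player 1 or player 2 with equal probabilities. The selected player may stay out, with payoff $0$, or enter, with payoff $-1$. After entry, player 3 must guess who entered, and receives $1$ for a correct guess. All other payoffs are zero.

For all nearby payoffs, entry is strictly inferior and some positive ratio of the two entry probabilities makes player 3 indifferent. The individual ranking allows this ratio. So every mixed strategy of player 3 is part of a proper equilibrium in Myerson's sense, on an open set of payoffs. The common ranking fits this tree and generically leaves finitely many equilibria.

If players 1 and 2 are regarded as two types of one player, the same trembles give a continuum of extensive form perfect equilibria on an open set of two-person games.

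**EXAMPLE 5.2** Player 1 chooses Out, $A$ or $C$, with payoffs $0$, $-1$ and $-4$. Simultaneously player 2 chooses Out or $B$, with payoffs $0$ and $-2$. Player 3 moves only after $(C,\text{Out})$ or $(A,B)$. He cannot tell these apart, and receives $1$ for a correct guess and $0$ otherwise.

For all nearby payoffs there is a $\kappa>0$ such that he is indifferent when the first event is $\kappa$ times as likely as the second. Give $A$, $B$ and $C$ the probabilities
$$\epsilon,\qquad\epsilon^2,\qquad\frac{\kappa\epsilon^3}{1-\epsilon^2}.$$
Their losses are close to $1$, $2$ and $4$, and all other strategies have loss zero. With any fixed completely mixed strategy of player 3, this profile is $\alpha$-proper for the common ranking, where $\alpha\to0$ as $\epsilon\to0$. Thus the common ranking also leaves a continuum on an open set of three-person games. The joint ranking makes $(A,B)$ infinitely more likely than $C$, and so determines the guess.

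**REMARK 5.1** Oddness is a property of systems, and several systems may have the same realization plans. Let player 1 and then player 2 have the option of ending the game, with payoffs $(2,0)$ and $(0,2)$ respectively. If neither does, they play a $2\times2$ coordination game with payoffs $(3,3)$ and $(1,1)$ on the diagonal and zero elsewhere. For the individual ranking there are three proper systems, one for each equilibrium of the subgame. In two of them both players choose to end the game, so only two profiles of realization plans occur. The same is true for all nearby payoffs.

**REMARK 5.2** The proof needs only one parameter for each action. Start from arbitrary payoffs, and let each action carry a fee that is paid by the player who takes it. By Step 2, Theorem 3.1(i) and Fubini's theorem, all charts are regular for almost all vectors of fees. For a ranking that fits the tree, assertions (i)–(iii) of Theorem 5.1 therefore hold for almost all fees.
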